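# Worst-Case Miss Probability of Fault Detection Filters for Itô-Type Linear Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract-** The $H_-$ index measures fault sensitivity in mean square, whereas an alarm is raised on a single sample path. This paper determines when a threshold on the residual energy detects all adapted faults of a given size with a guaranteed probability. The setting is a mean-square stable linear Itô system with one Wiener process and no disturbance. Firstly, a zero–one law is proved for finite-energy faults: the worst-case miss probability either equals one at every threshold or decays at least as a power of the threshold. The feedthrough matrix and the zero dynamics decide which case occurs. Secondly, the decay exponent is found exactly for mean-square stable zero dynamics and, under a mixing condition, for expanding ones. Finally, a scalar example is given whose $H_-$ index is one and whose worst-case miss probability is one at every threshold.

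## 1. Introduction

A fault detection filter (FDF) turns measurements into a residual, and an alarm is raised when the energy of the residual crosses a threshold [2]. The usual measure of sensitivity is the $H_-$ index, the smallest $L_2$-gain from the fault to the residual [3]. For a deterministic system, a positive index guarantees that every sufficiently large finite-energy fault raises the alarm.

For systems with multiplicative noise, the index is defined through expected energies, with the infimum taken over all adapted faults. Riccati-type characterizations were given in [4, 5]. Zhang, Deng, Zhang and Chen [1] obtained sufficient conditions for mixed $H_-/H_\infty$ FDFs of Itô systems, in terms of Hamilton–Jacobi inequalities (HJIs) with a positive Lyapunov function. Their specification is in mean square, but their decision logic is pathwise. This raises a question: *with what probability does the alarm actually ring?*

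Several lines of work are related. Undetectable attacks on deterministic systems are described by the zero dynamics [6, 7], and additive noise is treated in [8, 9]. False-alarm thresholds under multiplicative noise are designed in [10]. It is also classical that moment and sample stability differ, and that roots of moment Lyapunov exponents govern power-law tails [11–14]. To our knowledge, the worst-case miss probability over adapted faults has not been determined. The contributions, for mean-square stable linear systems with one Wiener process, are as follows.

- A necessary and sufficient condition is given for some threshold to have worst-case miss probability below one. Under this condition, the probability decays at least polynomially (Theorem 1). A positive $H_-$ index is necessary but not sufficient.
- The exact decay exponent is the positive critical moment of the zero dynamics when they are mean-square stable. It is the modulus of their negative critical moment when they are expanding and mixing (Theorem 2).
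- If faults need not die out, the dissipation inequality underlying the $H_-$ HJI of [1] is necessary, as well as sufficient, for a positive guaranteed probability of detection (Theorem 3).

Section 2 contains definitions and lemmas. Section 3 proves the zero–one law and draws a consequence for affine nonlinear systems. Section 4 treats exact exponents and persistent faults. Section 5 gives examples, and Section 6 concludes.

The following notation is used. $M'$: transpose; $|\cdot|$: Euclidean or operator norm; $\|f\|=(\int_0^\infty|f|^2dt)^{1/2}$: the *pathwise* norm, which is a random variable; $\mathcal L^2_{\mathcal F}$: the progressively measurable processes with $E\|f\|^2<\infty$; $c,c'$: positive constants that may change from line to line.

## 2. Preliminaries

As in the definition of the $H_-$ index, the disturbance and the initial state are zero. A linear plant and a linear FDF then form a system

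$$
dx=(A_0x+B_0f)\,dt+(A_1x+B_1f)\,dw,\qquad r=Cx+Df,\qquad x(0)=0\in\mathbb R^n. \tag{1}
$$

Here $w$ is a scalar Wiener process generating the filtration $\{\mathcal F_t\}$. A *fault* is a progressively measurable $f$ with locally square integrable paths. Let $\Psi_t$ be the fundamental matrix of (1) with $f\equiv0$.

**Assumption 1.** (i) The fault-free system is exponentially stable in mean square, that is, $A_0'P+PA_0+A_1'PA_1\le-\alpha P$ for some $P>0$ and $\alpha>0$. (ii) Among subspaces invariant under $A_0$ and $A_1$, only $\mathbb R^n$ contains the ranges of $B_0$ and $B_1$, and only $\{0\}$ lies in $\ker C$.

Part (ii) costs no generality. Restricting to an invariant subspace and passing to a quotient achieves it without changing the map $f\mapsto r$. By (i), $x\in\mathcal L^2_{\mathcal F}$ whenever $f\in\mathcal L^2_{\mathcal F}$.

The state $y$ produced by a constant fault $f_0$ has the Itô–Taylor expansion

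$$
y(t)=B_1f_0\,w(t)+B_0f_0\,t+A_1B_1f_0\int_0^tw\,dw+\rho(t),\qquad E\sup_{t\le s}|\rho(t)|^2=O(s^3)\quad(s\downarrow0). \tag{2}
$$

### 2.1 Definitions and lemmas

A *flow* is the fundamental matrix $\Gamma_t$ of an equation $dz=G_0z\,dt+G_1z\,dw$. Its multiplicative increments are stationary and independent, and $\sup_{t\le T}(|\Gamma_t|+|\Gamma_t^{-1}|)$ has all moments. We also use the following fact.

**(V)** If, with positive probability, $M\Gamma_t\xi=0$ for all $t\in[0,T]$, then $MG_{i_1}\cdots G_{i_k}\xi=0$ for every word $i_1,\dots,i_k$.

Indeed, on that event the quadratic variation of $M\Gamma\xi$ vanishes, hence so do its martingale part and its drift. Thus $MG_1\Gamma\xi$ and $MG_0\Gamma\xi$ vanish on $[0,T]$. Iterating and setting $t=0$ gives (V).

**Definition 1.** For real $p\ne0$, a flow is *$p$-contracting* if $\sup_{|\xi|=1}E|\Gamma_T\xi|^p<1$ for some $T>0$. The flow on $\{0\}$ is $p$-contracting for every $p$.

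The supremum is submultiplicative in $T$, so it then decays exponentially. By Jensen's inequality, the property passes to exponents between $0$ and $p$.

Suppose that $D$ has full column rank, and set

$$
D^+=(D'D)^{-1}D',\qquad F=-D^+C,\qquad H=C+DF,\qquad \bar A_i=A_i+B_iF.
$$

With $u=f-Fx$, system (1) becomes

$$
dx=(\bar A_0x+B_0u)\,dt+(\bar A_1x+B_1u)\,dw,\qquad u=D^+r,\qquad Hx=(I-DD^+)r. \tag{3}
$$

**Definition 2.** Let $N$ be the largest subspace of $\ker H$ invariant under $\bar A_0$ and $\bar A_1$. The *zero dynamics* are the flow $\Phi$ of $(\bar A_0,\bar A_1)$ on $N$. Their *stable subspace* is $S=\{\xi\in N:E\|\Phi\xi\|^2<\infty\}$.

For $\xi\in S$, the Markov property gives $\Phi_t\xi\in S$ almost surely, so $S$ is invariant by (V). Let $\bar\Phi$ be the induced flow on $N/S$, which we identify with the orthogonal complement $N\ominus S$. Define

$$
p_*=\sup\{p>0:\Phi|_S\text{ is }p\text{-contracting}\},\qquad q_*=\sup\{q>0:\bar\Phi\text{ is }(-q)\text{-contracting}\},
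$$

with $\sup\emptyset=0$. The flow $\Phi|_S$ is $2$-contracting, so $p_*>2$ by continuity in $p$.

The first lemma adapts Khasminskii's homogeneous Lyapunov functions [15]. A killing rate is added to exploit exact observability in the sense of [16].

**Lemma 1.** *Let $G_0,G_1,Q$ be matrices, and let $N_0$ be the largest subspace of $\ker Q$ invariant under $G_0,G_1$. Suppose that $\Gamma|_{N_0}$ is $p$-contracting. Then there are $\beta>0$ and a function $W$, homogeneous of degree two, positive and smooth off the origin, such that for all $z\ne0$ and all $a,b$,*

$$
\operatorname{sgn}(p)\Big[\mu+\frac{(p-2)\sigma^2}{4W}\Big]\le-|z|^2+\beta|h|^2. \tag{4}
$$

*Here $h=(a,b,Qz)$, and $\mu,\sigma$ are the drift and diffusion coefficients of $W(z)$ along*

$$
dz=(G_0z+a)\,dt+(G_1z+b)\,dw. \tag{5}
$$

**Proof:** Put $\chi(z)=|Qz|^2/|z|^2$ and

$$
\varphi_\lambda(t,\xi)=E\Big[\exp\Big(-\lambda\int_0^t\chi(\Gamma_s\xi)\,ds\Big)|\Gamma_t\xi|^p\Big].
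$$

Take $T$ from Definition 1. For unit $\xi\in N_0$ we have $\varphi_\lambda(T,\xi)<1$. For $\xi\notin N_0$, fact (V) shows that $\int_0^T\chi(\Gamma_s\xi)ds>0$ almost surely, so $\varphi_\lambda(T,\xi)\to0$ as $\lambda\to\infty$. These functions are continuous in $\xi$ and decrease in $\lambda$. By compactness, some $\lambda$ gives $\varphi_\lambda(T,\cdot)\le1-c$ on the unit sphere.

Set $V=\int_0^T\varphi_\lambda(t,\cdot)\,dt$. This function is positive and homogeneous of degree $p$. The moment bounds on $\Gamma^{\pm1}$ permit differentiation under the expectation, so it is smooth off the origin. If $\mathcal L_0$ is the generator of the flow, the semigroup property yields

$$
\mathcal L_0V-\lambda\chi V=\varphi_\lambda(T,z)-|z|^p\le-c|z|^p.
$$

The inputs add at most $c'\big(|z|^{p-1}(|a|+|b|)+|z|^{p-2}|b|^2\big)$ to the drift of $V$. By Young's inequality, that drift is at most $|z|^{p-2}(-c|z|^2+c'|h|^2)$.

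With $W=V^{2/p}$, the same drift equals $\frac p2W^{p/2-1}$ times the bracket in (4). Since $W$ is comparable to $|z|^2$, a positive multiple of $W$ satisfies (4). $\square$

Itô's formula applies to such a $W$ even if $z$ visits the origin, with $\mu=\sigma=0$ there. This follows by mollification, because the Hessian of $W$ is bounded and the diffusion coefficient of $z$ vanishes almost everywhere on $\{z=0\}$.

**Lemma 2.** *In the setting of Lemma 1, let $z$ solve (5) with $z(0)=0$ and progressively measurable, locally square integrable $a,b$. There is $c$, independent of the inputs, such that for $K\ge2$ and $\varepsilon>0$:*

*(a) if $p\ge2$, then $\mathbb P(\|z\|\ge K\varepsilon,\ \|h\|\le\varepsilon)\le cK^{-p}$;*

*(b) if $p=-q<0$, then $\mathbb P(K\varepsilon\le\|z\|<\infty,\ \|h\|\le\varepsilon)\le cK^{-q}(\log K)^{q/2}$.*

**Proof:** By scaling, take $\varepsilon=1$.

(a) Up to the time $\tau=\inf\{t:\int_0^t|h|^2>1\}$, let

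$$
Y_t=W(z(t))+\int_0^t|z|^2+\beta\Big(2-\int_0^t|h|^2\Big).
$$

The drift of $Y^{p/2}$ is

$$
\frac p2Y^{p/2-1}\Big[\mu+|z|^2-\beta|h|^2+\frac{(p-2)\sigma^2}{4Y}\Big].
$$

It is nonpositive by (4), since $Y\ge W$ and $p\ge2$. Hence $E(\int_0^\tau|z|^2)^{p/2}\le(2\beta)^{p/2}$. As $\tau=\infty$ on $\{\|h\|\le1\}$, Markov's inequality gives (a).

(b) Now let $Y_t=W(z(t))+\beta(1+\int_0^t|h|^2)$ and $I_t=\int_0^t|z|^2/Y$. By (4), the drift of $Y^{-q/2}$ is

$$
-\frac q2Y^{-q/2-1}\Big[\mu+\beta|h|^2-\frac{(q+2)\sigma^2}{4Y}\Big]\le-\frac q2Y^{-q/2}\,\frac{|z|^2}{Y}.
$$

So $Y^{-q/2}$ and $Y^{-q/2}e^{qI/2}$ are nonnegative supermartingales, and they converge.

On $\mathcal E=\{\|z\|<\infty,\|h\|\le1\}$ we have $\liminf_tY_t\le2\beta$, so $\lim_tY_t^{-q/2}\ge(2\beta)^{-q/2}$. Optional stopping and Fatou's lemma therefore give

$$
\mathbb P(\mathcal E,\ \sup Y>R)\le(2\beta/R)^{q/2},\qquad \mathbb P(\mathcal E,\ I_\infty\ge s)\le2^{q/2}e^{-qs/2}.
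$$

Since $\|z\|^2\le I_\infty\sup Y$, the choice $s=2\log K$, $R=K^2/s$ proves (b). $\square$

Apply part (a) to (1) with $Q=C$. By Assumption 1, $N_0=\{0\}$. Since $Cx=r-Df$, every fault satisfies

$$
\mathbb P(\|x\|\ge R,\ \|f\|+\|r\|\le J)\le c_M(J/R)^M\qquad(R,J>0,\ M\ge2). \tag{6}
$$

The next lemma combines the stationary-measure argument of Furstenberg and Kifer [17] with a recurrence argument of Atkinson's type [18].

**Lemma 3.** *If $q_*>0$, then $|\bar\Phi_t\xi|\to\infty$ almost surely for each $\xi\ne0$. If $q_*=0$, there is a unit $\xi\in N\ominus S$ such that, almost surely, $|\bar\Phi_k\xi|\le2$ for infinitely many integers $k$.*

**Proof:** If $\bar\Phi$ is $(-q)$-contracting, then $E\sum_k\sup_{t\in[k,k+1]}|\bar\Phi_t\xi|^{-q}<\infty$. This proves the first claim.

Let $q_*=0$. For fixed $k$, we have $E|\bar\Phi_k\xi|^{-q}=1-qE\log|\bar\Phi_k\xi|+O(q^2)$, uniformly on the sphere. Hence there is a unit $\xi_k$ with $E\log|\bar\Phi_k\xi_k|\le0$.

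The directions at integer times form a Feller chain on the sphere. Average its first $k$ distributions, starting from $\xi_k$, and take a weak limit point $\pi$. Then $\pi$ is stationary and $\int E\log|\bar\Phi_1\xi|\,\pi(d\xi)\le0$. By ergodic decomposition, we may take $\pi$ ergodic. If $\xi$ has law $\pi$ and is independent of $w$, then $X_k=\log|\bar\Phi_k\xi|$ has stationary ergodic increments, and $\lim X_k/k\le0$.

Suppose that $\mathbb P(X_j>\log2\text{ for all }j\ge M)>0$ for some $M$. By the ergodic theorem, the indices $k$ with $X_{k+j}-X_k>\log2$ for all $j\ge M$ have positive density. Following every $M$-th such index gives $\limsup X_k/k>0$, a contradiction. Thus $\pi$-almost every $\xi$ has the required property. $\square$

### 2.2 Residual evaluation

The $H_-$ index of (1) is

$$
\delta_-=\inf_{0\ne f\in\mathcal L^2_{\mathcal F}}\big(E\|r\|^2/E\|f\|^2\big)^{1/2}.
$$

We consider the test that raises an alarm as soon as $\int_0^t|r|^2>\varepsilon^2$.

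**Definition 3.** The *worst-case miss probability* and its *exponent* are

$$
m(\varepsilon)=\sup_{f\in\mathcal L^2_{\mathcal F}}\mathbb P(\|f\|\ge1,\ \|r\|\le\varepsilon),\qquad \kappa=\sup\{k\ge0:m(\varepsilon)=O(\varepsilon^k)\text{ as }\varepsilon\downarrow0\}.
$$

Taking the supremum over all faults, including those of infinite energy, defines $m_\infty$ and $\kappa_\infty$.

By linearity, only the ratio of the threshold to the fault size matters. The function $m$ is unchanged if we allow every fault with $\|f\|<\infty$ almost surely. Indeed, switching such a fault off when its energy reaches a large level alters $(f,r)$ only on an event of small probability.

If $\|r\|\le\varepsilon$, the evaluation function $J_r(t)=(t^{-1}\int_0^t|r|^2)^{1/2}$ of [1] is at most $\varepsilon/\sqrt T$ for all $t\ge T$. So when $m\equiv1$, that test also fails for every evaluation window $T>0$ and every positive threshold. Our positive results concern the cumulative test above.

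## 3. A Zero–One Law for the Miss Probability

**Theorem 1.** *Under Assumption 1, the following are equivalent.*

*(i) $m(\varepsilon)<1$ for some $\varepsilon>0$.*

*(ii) $\kappa>0$.*

*(iii) $D$ has full column rank, and $\operatorname{dist}(\Phi_t\xi,S)\to\infty$ almost surely for every $\xi\in N\setminus S$.*

*In this case, with the conventions $1/\infty=0$ and $1/0=\infty$,*

$$
\kappa\ge\Big(\frac1{p_*}+\frac1{q_*}\Big)^{-1}. \tag{7}
$$

**Proof:** Clearly (ii) implies (i). By Lemma 3, the second condition in (iii) is equivalent to $q_*>0$.

*Firstly, we show that (iii) implies (7), and hence (ii).* Write $x=(x_1,x_2,x_3)$ according to $S\oplus(N\ominus S)\oplus N^\perp$. Then (3) is a cascade:

- $x_3$ is driven by $u$. The output $Hx$ depends only on $x_3$, and by maximality of $N$ this block has no nonzero unobservable invariant subspace.
- $x_2$ has flow $\bar\Phi$ and is driven by $(u,x_3)$.
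- $x_1$ has flow $\Phi|_S$ and is driven by $(u,x_2,x_3)$.

Fix $2\le p<p_*$, $0<q<q_*$, $M\ge2$ and $0<k<(1/p+1/q+1/M)^{-1}$. Set

$$
K_1=\varepsilon^{-k/p},\qquad K_2=\varepsilon^{-k/q},\qquad K_3=\varepsilon^{-k/M}.
$$

Let $f\in\mathcal L^2_{\mathcal F}$, so that $\|x\|<\infty$ almost surely. On $\{\|r\|\le\varepsilon\}$ we have $\|u\|+\|Hx\|\le c\varepsilon$.

Apply Lemma 2(a) to $x_3$ with output $Hx$ and exponent $M$. Next apply Lemma 2(b) to $x_2$ with $Q=0$ and an exponent whose modulus lies in $(q,q_*)$. Then apply Lemma 2(a) to $x_1$ with $Q=0$ and exponent $p$. Outside an event of probability $O(\varepsilon^k)$, uniformly in $f$, the inequality $\|r\|\le\varepsilon$ thus implies

$$
\|x_3\|\le c\varepsilon K_3,\qquad\|x_2\|\le c\varepsilon K_2K_3,\qquad\|x_1\|\le c\varepsilon K_1K_2K_3.
$$

Since $\varepsilon K_1K_2K_3\to0$, it then implies $\|f\|=\|u+Fx\|<1$ for small $\varepsilon$. Therefore $m(\varepsilon)=O(\varepsilon^k)$, which proves (7).

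*Next, we show that $m\equiv1$ if $Df_0=0$ for a unit vector $f_0$.* Fix $M>1$. Let $\tau$ be the minimum of $Ms$ and the first zero of $w$ after time $s$. The fault $f=s^{-1/2}f_01_{[0,\tau]}$ has $\|f\|\ge1$. By (2), as $s\downarrow0$,

$$
E\int_0^\tau|r|^2=O(s),\qquad E\big[|x(\tau)|^2;\,w(\tau)=0\big]=O(s).
$$

After $\tau$ the system is fault-free and stable, so $E[\|r\|^2;w(\tau)=0]=O(s)$. By Brownian scaling, $\mathbb P(w(\tau)=0)$ does not depend on $s$. It is therefore a lower bound for every $m(\varepsilon)$, and it tends to one as $M\to\infty$.

*Finally, we show that $m\equiv1$ if $D$ has full column rank and $q_*=0$.* We restart a zero-dynamics attack [6, 7] many times.

Take $\xi$ from Lemma 3 and integers $M,\ell\ge1$. Define an $N$-valued process $z$, with component $\bar z$ in $N\ominus S$, as follows. It starts from $\xi$ at $\tau_0=0$ and follows the zero dynamics between resets. For $0\le j<\ell$, let $\tau_{j+1}$ be the first time in $\tau_j+\{M,M+1,\dots\}$ at which $|\bar z|\le2$. These times are finite almost surely. At $\tau_1,\dots,\tau_{\ell-1}$, reset $\bar z$ to $\xi$. At $\tau_\ell$, reset it to $0$. The component in $S$ is never reset.

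Let $f=Fz$. After $\tau_\ell$ the process $z$ lies in $S$, so $\|f\|<\infty$ almost surely. The difference $e=x-z$ starts at $-\xi$, solves the fault-free equation between resets, and has jumps of size at most $3$. Moreover, $r=Ce$, because $Hz=0$.

Put $s_j^2=E[e(\tau_j)'Pe(\tau_j)]$, evaluated just after the reset. The resets are at least one time unit apart. Assumption 1 and optional stopping give

$$
s_{j+1}\le\exp(-\alpha/2)\,s_j+c,\qquad E\int_{\tau_j}^{\tau_{j+1}}e'Pe\,dt\le s_j^2/\alpha,
$$

where the second bound also holds for $j=\ell$ with $\tau_{\ell+1}=\infty$. Hence

$$
E\|e\|^2\le c\ell,\qquad\text{with }c\text{ independent of }M\text{ and }\ell. \tag{8}
$$

The energies $\int_{\tau_j}^{\tau_j+M}|\bar z|^2$, $0\le j<\ell$, are independent and identically distributed with mean $L_M=E\int_0^M|\bar\Phi_t\xi|^2dt$. We have $L_M\to\infty$. Otherwise the $S$-component of $\Phi\xi$ would solve a mean-square stable equation with inputs in $\mathcal L^2_{\mathcal F}$, which would force $\xi\in S$. By the law of large numbers, we can choose $\ell=\ell(M)$ so that

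$$
\mathbb P(\|z\|^2\ge\ell L_M/2)\ge1-1/M. \tag{9}
$$

Multiply the fault by $\ell^{-1/2}L_M^{-1/4}$ and let $M\to\infty$. By (8) and (9), $\|r\|\to0$ and $\|x\|\to\infty$ in probability. By (6), $\mathbb P(\|f\|\ge1)\to1$. Thus $m\equiv1$. $\square$

**Remark 1.** Without noise, (iii) says that $D$ has full column rank and that no zero lies on the imaginary axis. This is the classical condition for $\delta_->0$.

With noise, (iii) still implies $\delta_->0$. Take expectations in (4) for each block of the cascade, using $p=2$ for $x_1$ and $x_3$, and using $\mu\ge|z|^2-\beta|h|^2$ and $\liminf_tE|x(t)|^2=0$ for $x_2$. This gives $E\|x\|^2\le cE\|r\|^2$, and hence $E\|f\|^2\le cE\|r\|^2$. Section 5 shows that the converse fails.

**Remark 2.** Filter design cannot remove the obstruction. Let $m_y$ be the miss probability with the plant output $y$ in place of $r$. Any filter, linear or not, with $\|r\|\le c\|y\|$ pathwise has $m(c\varepsilon)\ge m_y(\varepsilon)$. A stable linear filter with a stable left inverse makes $\|r\|$ and $\|y\|$ comparable, so it has exactly the exponent of the plant.

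The negative half of Theorem 1 carries over to small faults in affine nonlinear systems of the type studied in [1]:

$$
dx=(a_0(x)+b_0(x)f)\,dt+(a_1(x)+b_1(x)f)\,dw,\qquad r=a_2(x)+b_2(x)f,\qquad x(0)=0. \tag{10}
$$

**Corollary 1.** *Let all coefficients in (10) be globally Lipschitz, with the $b_i$ bounded, $a_i(0)=0$, and the $a_i$ differentiable at $0$. Suppose that (10) and its linearization at $0$ are exponentially stable in mean square, and that the linearization has $m\equiv1$. Then for every $\varepsilon\in(0,1)$ and all sufficiently small $s>0$, some fault in $\mathcal L^2_{\mathcal F}$ applied to (10) satisfies*

$$
\mathbb P(\|f\|\ge s,\ \|r\|\le\varepsilon s)\ge1-\varepsilon.
$$

**Proof:** For the linearization, choose $f\in\mathcal L^2_{\mathcal F}$ with $\mathbb P(\|f\|\ge2,\|r\|\le\varepsilon/2)>1-\varepsilon/2$. For large $T$, this remains true with $\int_0^T|f|^2\ge1$ in place of $\|f\|\ge2$. Since $x\in\mathcal L^2_{\mathcal F}$, we can also make $E|x(T)|^2$ as small as we wish.

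Apply $sf1_{[0,T]}$ to (10), and call the state and residual $x^s,r^s$. Gronwall's inequality and dominated convergence give $x^s(T)/s\to x(T)$ in $L^2(\Omega)$ and $r^s/s\to r$ in $L^2([0,T]\times\Omega)$. Stability gives $E\int_T^\infty|r^s/s|^2\le cE|x^s(T)/s|^2$. Markov's inequality completes the proof. $\square$

## 4. Exact Exponents and Persistent Faults

We call the zero dynamics *mixing* if there are $T,c,c'>0$ and a probability measure $\pi$ on the projective space of $N$ with the following property. For every nonzero $\xi\in N$, the law of the line through $\Phi_T\xi$ lies between $c\pi$ and $c'\pi$.

This always holds if $\dim N=1$. It also holds if $\dim N=2$ and $\bar A_1|_N$ has no real eigenvalue, since the line then performs a nondegenerate diffusion on a circle.

**Theorem 2.** *Let Assumption 1 hold, and let $D$ have full column rank.*

*(a) If $S=N$, then $\kappa=p_*>2$.*

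*(b) If $S=\{0\}\ne N$, $q_*>0$ and the zero dynamics are mixing, then $\kappa=q_*$.*

To prove this, we must bring the state very close to a trajectory of the zero dynamics at little cost. The next two lemmas do so, using the recurrence of the scalar Wiener process.

**Lemma 4.** *Under Assumption 1, every $\xi\in\mathbb R^n$ is a limit in probability of vectors $\Psi_1^{-1}x(1)$ produced by faults in (1).*

**Proof:** Let $\mathcal U_T$ be the closure in probability of the linear space of all $\Psi_T^{-1}x(T)$. Let $U$ be the subspace of constant vectors that belong to $\mathcal U_T$ for every $T>0$. By minimality, it suffices to show that $U$ is invariant under $A_0,A_1$ and contains the ranges of $B_0,B_1$.

The process $\Psi_t^{-1}x(t)$ is constant once the fault is switched off. If $\tau\le T/2$ is a stopping time and $\zeta$ is $\mathcal F_\tau$-measurable with values in $U$, then

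$$
\Psi_\tau^{-1}\zeta\in\mathcal U_T. \tag{11}
$$

To see this, expand $\zeta$ in a basis of $U$. From time $\tau$, run the faults that approximate the basis vectors on the horizon $T/2$, using the shifted Wiener process and the coefficients of $\zeta$.

Put $X_t=\Psi_t^{-1}\exp(A_1w(t))$. By Itô's formula, $X$ is continuously differentiable, with

$$
\dot X_t=-\Psi_t^{-1}(A_0-\tfrac12A_1^2)\exp(A_1w(t)).
$$

Let $\tau_s$ be the minimum of $T/2$ and the first time $w$ equals $s$. As $s\downarrow0$, we have $\mathbb P(w(\tau_s)=s)\to1$, and $\tau_s/s^2$ is bounded in probability. Hence $(\Psi_{\tau_s}^{-1}\xi-\xi)/s\to-A_1\xi$ in probability, and (11) gives $A_1U\subset U$.

For $\xi\in U$, (11) now gives $X_s\xi\in\mathcal U_T$. Since $(X_s\xi-\xi)/s\to-(A_0-\frac12A_1^2)\xi$, we get $A_0U\subset U$.

By (2), the fault $s^{-1}f_01_{[0,\tau_s]}$ gives $\Psi_T^{-1}x(T)\to B_1f_0$, so $B_1f_0\in U$. The fault $s^{-1}f_01_{[0,s]}$ then gives $x(s)=B_0f_0+\zeta+\rho(s)/s$, where $\zeta$ is $\mathcal F_s$-measurable and $U$-valued. Subtracting $\Psi_s^{-1}\zeta$ by (11) and letting $s\downarrow0$ gives $B_0f_0\in U$. $\square$

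**Lemma 5.** *Let Assumption 1 hold, let $D$ have full column rank, and let $N\neq\{0\}$. Fix $\eta,M>0$. There is $c'$ such that, for all large $K$, there are an integer $k$ and an event $\Omega_K\in\mathcal F_k$ with*

$$
\mathbb P(\Omega_K)\ge K^{-\eta},\qquad|\Phi_k|+|\Phi_k^{-1}|\le K^\eta\ \text{ on }\Omega_K,
$$

*and with the following property. For every unit $\xi$ there is a fault $g$, supported in $[0,k]$, such that the solution $e$ of the state equation with input $g$ and $e(0)=-\xi$ satisfies*

$$
\mathbb P(\Omega_K,\ \|e\|+\|g\|>c')\le K^{-M}.
$$

**Proof:** Choose $c_0\ge1$ with $E(|\Phi_k|+|\Phi_k^{-1}|)\le c_0^k$ for all $k\ge1$. Choose $\theta\in(0,1)$ with $M\log(4c_0)\le\frac\eta2\log(1/\theta)$.

Apply Lemma 4 to a basis and extend linearly. This gives an input on $[0,1]$, linear in $e(0)$, and an event of probability at least $1/2$ on which, for all $e(0)$,

$$
|e(1)|\le\theta|e(0)|,\qquad\int_0^1(|e|^2+|g|^2)\le c_\theta|e(0)|^2.
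$$

Repeat this rule on $k=\lceil M\log K/\log(1/\theta)\rceil$ successive unit intervals. Let $\Omega_K$ be the event that all $k$ steps succeed and that $|\Phi_k|+|\Phi_k^{-1}|\le(4c_0)^k$. Then $\mathbb P(\Omega_K)\ge2^{-k}-4^{-k}\ge4^{-k}$, and $(4c_0)^k\le K^\eta$ for large $K$.

On $\Omega_K$, the energy of $(e,g)$ up to time $k$ is at most $c_\theta/(1-\theta^2)$, and $|e(k)|\le K^{-M}$. By stability, $\mathbb P(\Omega_K,\int_k^\infty|e|^2>1)\le cK^{-2M}$. $\square$

**Proof of Theorem 2:** The lower bounds on $\kappa$ are (7). For the upper bounds, we may assume that $p_*$, respectively $q_*$, is finite. Fix $\nu>p_*$ in case (a) and $\nu>q_*$ in case (b). Fix a small $\eta\in(0,1/4)$, and use Lemma 5 with $M=\nu+1$. We shall find, for arbitrarily large $K$, a fault of almost surely finite energy with

$$
\mathbb P(\|x\|\ge cK^{1-\eta},\ \|r\|\le c')\ge cK^{-\nu-\eta}. \tag{12}
$$

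This suffices. By (6) with a large exponent, the part of this event on which $\|f\|<K^{1-2\eta}$ has probability $o(K^{-\nu-\eta})$. Rescaling gives $m(c'K^{2\eta-1})\ge cK^{-\nu-\eta}$, so $\kappa\le(\nu+\eta)/(1-2\eta)$. We then let $\eta\downarrow0$ and let $\nu$ decrease to $p_*$ or $q_*$.

*Case (a).* Let $\xi_j$ be an orthonormal basis of $N$, and set $Z^2=\sum_j\|\Phi\xi_j\|^2$. Independence of increments gives

$$
E\Big(\int_i^{i+1}|\Phi_t\xi_j|^2dt\Big)^{p/2}\ge cE|\Phi_i\xi_j|^p.
$$

If $EZ^p<\infty$, the left side tends to zero as $i\to\infty$, and $\Phi$ is $p$-contracting. Hence $EZ^p=\infty$ for $p_*<p<\nu$. It follows that $\mathbb P(Z\ge K)\ge K^{-\nu}$ for arbitrarily large $K$.

Let $\tilde Z$ be the copy of $Z$ formed from $\Phi_{k+t}\Phi_k^{-1}$. It is independent of $\Omega_K$, and $Z\ge\tilde Z/|\Phi_k^{-1}|$. So some basis vector $\xi$ satisfies

$$
\mathbb P\big(\Omega_K,\ \|\Phi\xi\|\ge K^{1-\eta}/\sqrt n\big)\ge K^{-\nu-\eta}/n.
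$$

The fault $f=F\Phi\xi+g$ has finite energy almost surely. It gives $x=\Phi\xi+e$ and $r=Ce+Dg$. Lemma 5 now yields (12).

*Case (b).* For unit $\xi\in N$, let

$$
\psi(\xi,K)=\mathbb P(|\Phi_t\xi|\le1/K\text{ for some }t),\qquad\bar\psi(K)=\int\psi(\xi,K)\,\pi(d\xi).
$$

Let $R=\sup_{t\le T}(|\Phi_t|+|\Phi_t^{-1}|)$, with $T$ from the mixing condition. The Markov property at $T$ gives

$$
\sup_\xi\psi(\xi,K)\le c'\bar\psi(K^{1-\eta})+\mathbb P(R\ge K^\eta),
$$

$$
\inf_\xi\psi(\xi,K^{1-2\eta})\ge c\,\bar\psi(K^{1-\eta})-\mathbb P(R\ge K^\eta).
$$

The error term decays faster than every power of $K$. Take $\eta$ so small that $(1-2\eta)\nu>q_*$.

Suppose that $\inf_\xi\psi(\xi,K)=O(K^{-\nu})$. Then $\sup_\xi\psi(\xi,K)=O(K^{-(1-2\eta)\nu})$. For $q_*<q<(1-2\eta)\nu$, the variables $|\Phi_t\xi|^{-q}$ are then uniformly integrable in $(t,\xi)$. Since $q_*>0$, they tend to zero in probability, uniformly in $\xi$. Thus $\Phi$ is $(-q)$-contracting, a contradiction. Therefore $\inf_\xi\psi(\xi,K)\ge K^{-\nu}$ for arbitrarily large $K$.

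For such a $K$, fix a unit $\xi\in N$ and define

$$
\tau_1=\inf\{t\ge k:|\Phi_t\xi|\ge K\},\qquad\tau_2=\inf\{t\ge\tau_1:|\Phi_t\xi|\le1\}.
$$

By Lemma 3, $\tau_1<\infty$ almost surely, and $|\Phi_{\tau_1}\xi|=K$ on $\Omega_K$. By the strong Markov property, there is a deterministic $t_K$ with

$$
\mathbb P(\Omega_K,\ \tau_2\le t_K)\ge\tfrac12K^{-\nu-\eta}.
$$

Put $\tau=\min(\tau_2,t_K)$ and $f=1_{[0,\tau)}F\Phi\xi+g$. Let $z$ equal $\Phi\xi$ up to $\tau$ and follow the fault-free equation afterwards. Then

$$
x=z+e,\qquad r=Ce+Dg+1_{[\tau,\infty)}Cz.
$$

On $\{\tau_2\le t_K\}$ we have $|z(\tau)|\le1$. Given $\mathcal F_\tau$, the bound $\int_\tau^\infty|z|^2\le c'$ then holds with probability at least $1/2$. Also, outside an event of probability $O(K^{-M})$, we have $|\Phi_t\xi|\ge K^{1-\eta}$ on $[\tau_1,\tau_1+1]$, and in particular $\tau_2>\tau_1+1$. Together with Lemma 5, these facts give (12). $\square$

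We now allow faults that never die out. Let $\mathcal L$ denote the generator of (1).

**Theorem 3.** *Under Assumption 1, the following are equivalent.*

*(i) $m_\infty(\varepsilon)<1$ for some $\varepsilon>0$.*

*(ii) $D$ has full column rank and $S=N$.*

*(iii) There are $\delta>0$ and a function $V$, homogeneous of degree two, positive and $C^2$ off the origin, such that*

$$
|Cx+Df|^2-\delta^2|f|^2-\mathcal LV(x)\ge0\qquad\text{for all }x\ne0\text{ and all }f. \tag{13}
$$

*In this case $m_\infty(\varepsilon)\le\varepsilon^2/\delta^2$ and $\kappa_\infty=p_*$.*

**Proof:** Firstly, assume (i). Since $m\le m_\infty$, condition (iii) of Theorem 1 holds. Suppose that $\xi\in N\setminus S$. The fault $f=sF\Phi\xi$ gives $x=s(\Phi\xi-\Psi\xi)$ and $r=-sC\Psi\xi$. Almost surely $\|x\|=\infty$ and $\|r\|<\infty$, so $\|f\|=\infty$ by (6). Letting $s\downarrow0$ gives $m_\infty\equiv1$, a contradiction. Thus (ii) holds.

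Next, assume (ii). Lemma 1, applied to (3) with $Q=H$ and $p=2$, gives $\mathcal LW\le-|x|^2+c|r|^2$. Since $|f|^2\le c'(|x|^2+|r|^2)$, a multiple of $W$ satisfies (13).

Finally, assume (iii). We use Lenglart's stopping argument [19]. The process

$$
V(x(t))+\int_0^t(\delta^2|f|^2-|r|^2)
$$

is a local supermartingale. Times with $x=0$ cause no difficulty, because $B_1f=0$ at almost all of them, and letting $x\to0$ in (13) then gives $\delta|f|\le|Df|$. Stopping at $\tau=\inf\{t:\int_0^t|r|^2>\varepsilon^2\}$ gives $\delta^2E\int_0^\tau|f|^2\le\varepsilon^2$. Hence $m_\infty(\varepsilon)\le\varepsilon^2/\delta^2$, and (i) holds.

The proof of (7) used finite energy only for the block $x_2$, which is absent when $S=N$. So $\kappa_\infty\ge p_*$. Theorem 2(a) gives $\kappa_\infty\le\kappa=p_*$. $\square$

**Remark 3.** Inequality (13) with a positive $V$ is the one from which [1] derives its $H_-$ bound. Positivity of $V$ is not needed for that bound, as Example 1 shows. Theorem 3 identifies its role for linear systems: it is exactly what guarantees detection of persistent faults.

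## 5. Examples

**Example 1.** For $b>0$, consider

$$
dx=(-x+bf)\,dt+x\,dw,\qquad r=f-x.
$$

Assumption 1 holds. For $V=\lambda x^2$, with $\lambda$ of either sign,

$$
r^2-\delta^2f^2-\mathcal LV=(1+\lambda)x^2-2(1+b\lambda)xf+(1-\delta^2)f^2.
$$

If $b\le1$, take $\lambda=(1-2b)/b$ and $\delta=|1-2b|$. The right side becomes $\frac{1-b}{b}(x-2bf)^2$. If $b\ge1$, take $\lambda=-1/b$ and $\delta=1$. It becomes $(1-1/b)x^2$. Since $E\int_0^\infty\mathcal LV\,dt=0$ for $f\in\mathcal L^2_{\mathcal F}$, we obtain

$$
\delta_-\ge\min\{|1-2b|,1\}.
$$

So the $H_-$ index is positive for every $b\ne1/2$.

Here $N=\mathbb R$, $\Phi_t=\exp((b-\frac32)t+w(t))$, and $E\Phi_t^p=\exp(\frac t2p(p+2b-3))$. Theorems 1–3 give the following.

| Range of $b$ | Finite-energy faults | All faults |
|---|---|---|
| $0<b<1/2$ | $\kappa=3-2b$ | $\kappa_\infty=3-2b$ |
| $1/2\le b\le3/2$ | $m\equiv1$ | $m_\infty\equiv1$ |
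| $b>3/2$ | $\kappa=2b-3$ | $m_\infty\equiv1$ |

Without the term $x\,dw$, only the value $b=1$ has $m\equiv1$. The noise widens this point to an interval. At $b=1$, the computation above gives

$$
E\|r\|^2=E\|f\|^2\qquad\text{for every }f\in\mathcal L^2_{\mathcal F}.
$$

The residual thus reproduces the fault energy exactly in mean square. Nevertheless, for every $\varepsilon>0$, some fault in $\mathcal L^2_{\mathcal F}$ has $\|f\|\ge1$ and $\|r\|\le\varepsilon$ with probability at least $1-\varepsilon$.

**Example 2.** For $dx=-x\,dt+f\,dw$ and $r=x$, Itô's formula gives $E\|r\|^2=\frac12E\|f\|^2$. Fault-dependent noise therefore produces a positive $H_-$ index without any feedthrough. Since $D=0$, Theorem 1 shows that $m\equiv1$.

## 6. Conclusion

For mean-square stable linear Itô systems with one Wiener process, a positive $H_-$ index does not guarantee any probability of detection. For finite-energy faults, a guarantee exists exactly when the feedthrough has full column rank and the zero dynamics diverge almost surely modulo their mean-square stable part. The miss probability then decays at least polynomially.

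For persistent faults, the exponent has been determined for every such system. For finite-energy faults, it has been determined when the zero dynamics are mean-square stable, or expanding and mixing. In the remaining cases, only the lower bound (7) is proved. The worst-case faults constructed here depend on the past of the noise, as the definition of the $H_-$ index allows. Faults independent of the noise are a separate problem.
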